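# SIGMOID CONTACT SMOOTHING AT THE SCALE OF THE TIME STEP RECOVERS THE RIGID-BODY GRADIENT WITH BOUNDED VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hardening a sigmoid contact gate at a fixed time step recovers the gradient of the hard-contact simulator near one switching surface, with a variance that grows with the sharpness $\kappa$. We study a different target, the gradient of the continuous-time mechanical system. Existing guarantees of this kind for smoothed fixed-step schemes require the time step $h$ to be much smaller than the smoothing width. We prove that the gated Moreau stepper needs no such condition when rollouts are noisy. Let $\kappa$ be proportional to $1/h$, and consider a rigid multibody system whose motions consist of finitely many regular inelastic impacts, contact phases and lift-offs. Then the pathwise gradient is bounded uniformly in $h$. If the noise can offset the effect of the parameters on the impact times, its expectation is within $O(h\log(1/h))$ of the rigid-body gradient, and the gate term supplies exactly the saltation correction. Individual gradients need not converge. The result covers frictionless systems with several coupled contacts, under a sign condition, and no-slip walking with Coulomb friction. On a single ball we show that the conclusion fails if $\kappa h\to\infty$, if $\kappa$ is fixed, if the noise is removed, or if the impact has restitution.

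## 1 INTRODUCTION

A differentiable simulator is used to optimize a physical system, so its gradients should approach those of that system as the time step shrinks. With contact they usually do not. A perturbation moves the time of an impact, and the true sensitivity accounts for this through the saltation matrix (Kong et al., 2024). A fixed-step simulator keeps the impact on the same step. Its derivative therefore has an error of order one at every step size (Stewart & Anitescu, 2010; Hu et al., 2020).

Two remedies are established. The first locates each event and differentiates its time (Hu et al., 2020; Zhang et al., 2027). The second smooths the dynamics and resolves the resulting layer. For discontinuous differential equations, Stewart & Anitescu (2010) prove convergence of the gradients when the step is small relative to the smoothing width, and Paulus et al. (2026) pursue the same idea for contact by adaptive integration. The locomotion pipeline of Schwarke et al. (2025) does neither. It multiplies the impulses of a Moreau stepper by a stiff sigmoid of the gap, keeps large steps, and averages over noisy rollouts.

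The closest analysis of that gate is Anonymous (2026), our starting point. At a fixed step and for one switching surface, it shows that the gate part of the gradient converges in mean, as $\kappa\to\infty$, to the boundary term created by the jump of the return. The second moment is of order $\kappa$, which leads to mean-squared errors $N^{-2/3}$ or $N^{-4/5}$ with $N$ rollouts. Multi-step solvers are left open. Scheffler et al. (2026) also correct the boundary bias at a fixed step, and point out that switching surfaces multiply across steps.

One of the jumps computed by Anonymous (2026) is a half-step offset in position, produced by the discretization alone. This suggests the following picture. A hard stepper has about $1/h$ switching surfaces per impact, one for each step on which the impact can fall, and each carries a jump of order $h$. Their boundary terms should add up to the saltation correction. Their second moments should add up to $(1/h)\cdot h^2\kappa=\kappa h$. The natural scale is then $\kappa\asymp1/h$.

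At that scale the picture cannot be made rigorous one surface at a time. Neighboring gate layers overlap, an impact is spread over several steps, and a resting contact keeps its gate partly open for about $1/h$ consecutive steps, each with a derivative of order $1/h$. We analyze the whole rollout instead.

**Contributions.** *One rollout.* For $\kappa\asymp1/h$ the pathwise gradient is bounded, and it is accurate in every direction that leaves the impact times unchanged (Theorem 1). *Gate consistency.* Its mean converges to the rigid-body gradient at rate $h\log(1/h)$ (Theorem 2), and the mean of the gate term converges to the saltation term (Corollary 1). *Finite-$h$ theory.* The mean-squared error is $O(h^2\log^2(1/h)+1/N)$, with no tradeoff between bias and variance (Corollary 2). Proposition 1 shows what fails outside this regime. To our knowledge, these are the first convergence results for the gradient of a fixed-step contact simulator that neither locates events nor resolves its smoothing layer.

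## 2 BACKGROUND

### 2.1 SETUP

Let $\theta\in\mathbb R^d$ be the parameters, $\xi\in\mathbb R^m$ the rollout noise with density $p$, and $\eta=(\theta,\xi)$. The state is $z=(\eta,s,q,v)$. Here $q$ and $v$ are position and velocity, and $s$ holds a clock, controller states and accumulated cost. Without contact $\dot z=X(z)$, where $X$ has $\eta$-component $0$ and $q$-component $v$. A feedback policy is part of $X$. The mass matrix $M(\eta,q)$ is positive definite, the initial state is $z_0(\eta)$, and all data are $C^\infty$.

There are finitely many contacts, with gaps $g_i(\eta,q)$, Jacobians $J_i(\eta,q)$ and contact velocities $u_i=J_iv$. We treat two models.

- **(F) Frictionless.** $J_i=\partial_qg_i$, and the cone of admissible forces is $\mathcal C_i=[0,\infty)$.
- **(C) Coulomb.** $J_i$ consists of the row $\partial_qg_i$ followed by tangential rows. The cone is $\mathcal C_i=\{\psi_i\ge0\}$, where $\psi_i(P)=f_iP_{\rm n}-|P_{\rm t}|$ and $f_i>0$.

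The subscripts n and t denote normal and tangential parts, so $u_{\rm n}=u$ in (F). Let $G=JM^{-1}J^\top$, with each diagonal block $G_{ii}$ invertible, and let $b=Du\,X$. For a set $A$ of contacts whose principal submatrix $G_A$ is invertible, define:

- the contact forces $\mu^A=-G_A^{-1}b_A$;
- the constrained field $X_A$, which adds $M^{-1}J_A^\top\mu^A$ to the $v$-component of $X$;
- the inelastic impact map $\pi_A$, which replaces $v$ by $v-M^{-1}J_A^\top G_A^{-1}u_A$.

**Definition 1 (Regular motion).** The value $\eta$ is *regular* if the motion from $z_0(\eta)$ on $[0,T]$ consists of finitely many arcs, separated by events at distinct times in $(0,T)$, as follows.

- **Arcs.** On each closed arc, $\dot z=X_A(z)$ for a set $A$ with $g_A=0$, $u_A=0$ and $G_A$ invertible. Each $\mu_i^A$ is interior to $\mathcal C_i$, and all other gaps are positive. The only exceptions are at an endpoint: the gap of a contact that opens or closes there, and the force of a contact that lifts off there. The first arc has $A=\emptyset$. We write $A^\mp$ and $z^\mp$ for the sets and states before and after an event.
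- **Lift-off** of $j\in A^-$, in model (F) only. The force $\mu_j^{A^-}$ reaches zero with negative derivative, $A^+=A^-\setminus\{j\}$, and $z^+=z^-$.
- **Impact** of $j\notin A^-$. Here $g_j=0$ and $u_{j,\rm n}(z^-)<0$. The set $A^-$ splits into kept contacts $K$ and released contacts $H$, with $A^+=K\cup\{j\}$ and $z^+=\pi_{A^+}(z^-)$.

At an impact in (F) we require, in a neighborhood of the impact value of $(\eta,q)$,
$$G_{ik}\le0\ \ (i\ne k\in A^+),\qquad G_{ik}\ge0\ \ (i\in H,\ k\in K),\qquad G_{ij}>0\ \ (i\in H).\tag{1}$$
In (C) we require that $K=\emptyset$, that $P^*=-G_{jj}^{-1}u_j(z^-)$ is interior to $\mathcal C_j$, and that $(G_{ij}P^*)_{\rm n}>0$ for $i\in H$.

The first inequality in (1) is the angle condition used by Paoli (2005) for continuous dependence on data. If at most one contact is closed before the impact, (1) only asks that its coupling with $j$ be nonzero or vanish identically nearby. In (C), the landing foot sticks and the other foot leaves the ground. In both models the impulse is admissible and the released contacts separate, so the motion obeys the usual inelastic impact law.

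For a smooth readout $\ell$, the rigid-body return and objective are
$$L(\eta)=\ell(z(T)),\qquad F(\theta)=\mathbb E_\xi[L(\theta,\xi)].$$
Regularity is an open condition. Both $L$ and the vector $\tau(\eta)$ of impact times are smooth near a regular point (Appendix A).

### 2.2 THE SALTATION IDENTITY

Let $z_A(t;\eta)$ denote an arc, continued slightly past its endpoints. Let $\delta$ denote differentiation in a direction $\zeta$ of $\eta$-space at fixed $t$. Differentiating $z_{A^+}(\tau_k)=\pi_{A^+}(z_{A^-}(\tau_k))$ gives the classical formula
$$\delta z_{A^+}=D\pi_{A^+}\,\delta z_{A^-}+\big(D\pi_{A^+}X_{A^-}-X_{A^+}\big)\,\nabla\tau_k\cdot\zeta.\tag{2}$$
At a lift-off the two fields agree, so $\delta z$ is continuous.

Dropping the last term of (2) at every impact defines the *frozen-time gradient* $\nabla^\circ L$. By linearity $\nabla L=\nabla^\circ L+\sum_kS_k\nabla\tau_k$. The scalar $S_k$ is obtained by propagating the vector in parentheses to time $T$ with the frozen-time equations and applying $D\ell$. When every point of the compact noise support is regular,
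$$\nabla F=\mathbb E[\nabla_\theta^\circ L]+B,\qquad B:=\mathbb E\Big[\sum_kS_k\nabla_\theta\tau_k\Big].\tag{3}$$
We call $B$ the *saltation term*.

### 2.3 SIGMOID CONTACT GATING

Let $T/h$ be an integer. One step is a free move followed by an impulse:
$$\tilde z=z_n+hX^h(z_n),\qquad v_{n+1}=\tilde v+M^{-1}J^\top P.\tag{4}$$
The other components of $z_{n+1}$ are those of $\tilde z$. The field $X^h(z)$ is smooth in $(z,h)$, has $\eta$-component $0$ and $q$-component $v$, and satisfies $X^0=X$. The initial state and the readout may also depend smoothly on $h$. This includes the midpoint scheme of Moreau (1988), with $q_n$ the midpoint configuration.

At $\tilde z$, put $w=u(\tilde z)$, $x_i=\kappa g_i$ and $a_i=\sigma(-x_i)$, where $\sigma(t)=1/(1+e^{-t})$. Write $t_\pm=\max(\pm t,0)$.

In model (F) the impulse solves
$$P_i=a_i\,G_{ii}^{-1}\Big(w_i+\sum_{k\ne i}G_{ik}P_k\Big)_-.$$
This is the frictionless fixed-point equation of the gated Gauss–Seidel solver of Schwarke et al. (2025). Equivalently, with $u'=w+GP$,
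$$P_i=(u_i')_-/R_i,\qquad R_i:=G_{ii}e^{x_i}.\tag{5}$$
Hence $v_{n+1}$ is the unique minimizer of $|v-\tilde v|_M^2+\sum_i(J_iv)_-^2/R_i$, a regularization of the type used by Todorov (2014). Each choice of the set $\{i:P_i>0\}$ gives a smooth branch of the solution.

In model (C) each contact is resolved separately: $P_i=a_i\mathcal P_i(w_i)$, where $\mathcal P_i$ is the hard single-contact law. We assume that $\mathcal P_i$ is locally Lipschitz in $(w,\eta,q)$ and positively homogeneous in $w$. It is evaluated through finitely many smooth branches, and the branch in use has derivative $O(1)$ in $w$ and $O(|w|)$ in $(\eta,q)$. It satisfies:

- (C1) If $w_{\rm n}\ge0$, the branch is $\mathcal P_i=0$.
- (C2) If $w_{\rm n}<0$, then $(w+G_{ii}\mathcal P_i(w))_{\rm n}=0$.
- (C3) If $-G_{ii}^{-1}w$ is interior to $\mathcal C_i$, the branch is $\mathcal P_i(w)=-G_{ii}^{-1}w$.

For example, the planar Signorini–Coulomb law has these properties when $f_i|(G_{ii})_{\rm nt}|<(G_{ii})_{\rm nn}$.

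The simulated return is $L_h(\eta)=\ell(z_{T/h})$. Its *pathwise gradient* $\nabla L_h$ differentiates the branches used by the rollout, including the gates. Holding every $a_i$ fixed instead gives $\nabla^\circ L_h$. As in Anonymous (2026), the *gate term* is $Z_h=\nabla_\theta L_h-\nabla^\circ_\theta L_h$.

## 3 GATE CONSISTENCY

Fix $0<\lambda_-\le\lambda_+<\infty$. Except in Proposition 1, we assume
$$\lambda:=\kappa h\in[\lambda_-,\lambda_+],\qquad\text{and write}\quad\varepsilon:=h\log(1/h).$$

### 3.1 THE ERROR OF ONE ROLLOUT

**Theorem 1 (The gradient error is carried by the impact times).** *In either model, let $\mathcal K$ be a compact set of regular values. There are $C,h_0>0$ such that, for all $h\le h_0$, all $\eta\in\mathcal K$ and all directions $\zeta$,*
$$|L_h-L|\le C\varepsilon,\qquad|(\nabla L_h-\nabla L)\cdot\zeta|\le C\big(|D\tau\,\zeta|+\varepsilon|\zeta|\big),\qquad|\nabla^\circ L_h-\nabla^\circ L|\le C\varepsilon.\tag{6}$$
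*In particular, $|\nabla L_h|$ is bounded uniformly in $h$ and $\eta$.*

*Proof idea.* A gap perturbation $\delta g$ changes the impulse of step $n$ by about $\kappa P_n\,\delta g$. The closed gate damps the resulting velocity within a few steps, so the position moves by about $\lambda P_n\,\delta g$. Amplification is therefore governed by the total impulse $\sum_n|P_n|$, which is bounded. What gets amplified is the gap perturbation at touchdown, and that is proportional to $\nabla\tau_k\cdot\zeta$. The main work is to show that the damping is present: apart from boundedly many steps per event, the stepper loads the contacts on which the estimate relies. Appendix B proves this, and Appendix C gives the linear estimate.

### 3.2 THE GATE TERM CONVERGES TO THE SALTATION TERM

**Assumption 1 (The noise can offset the impact times).** At the given $\theta$, the density $p$ has compact support and bounded variation, and $(\theta,\xi)$ is regular for every $\xi\in\operatorname{supp}p$. Near $\operatorname{supp}p$ there is a Lipschitz field $V(\xi)\in\mathbb R^{m\times d}$ with
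$$D_\theta\tau+D_\xi\tau\,V=0.$$

Such a field exists if $D_\xi\tau$ has full row rank, or if $\theta$ enters only through $\theta+\xi$. It is used only in the proof. The estimator needs neither $V$ nor the derivative of $p$.

**Theorem 2 (Consistency with the rigid-body gradient).** *Under Assumption 1, for small $h$,*
$$\big|\mathbb E[\nabla_\theta L_h]-\nabla F(\theta)\big|\le Ch\log(1/h),\qquad\sup_{\xi\in\operatorname{supp}p}|\nabla_\theta L_h|\le C.$$

*Proof.* The second bound is part of Theorem 1. Put $\Delta=L_h-L$. Fix a unit vector $r\in\mathbb R^d$ and let $\zeta=(r,V(\xi)r)$. Then $D\tau\,\zeta=0$, so (6) gives, uniformly on $\operatorname{supp}p$,
$$r\cdot\nabla_\theta\Delta=-(Vr)\cdot\nabla_\xi\Delta+O(\varepsilon).$$
The function $L_h(\theta,\cdot)$ is locally Lipschitz. On each of the finitely many sets where the same branches are used, it agrees with a smooth function. Its pathwise $\xi$-gradient is therefore its weak gradient. The divergence of $pVr$ is a finite measure on $\operatorname{supp}p$ that does not depend on $h$. Hence
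$$\mathbb E[r\cdot\nabla_\theta\Delta]=\int\Delta\;d\operatorname{div}(pVr)+O(\varepsilon)=O(\varepsilon),$$
by the first bound in (6). ∎

Trading a parameter derivative for a noise derivative is a standard device (Fournié et al., 1999; Bangaru et al., 2020). Here it is applied to the discretization error, and Theorem 1 shows that only the impact times have to be matched.

**Corollary 1 (The gate supplies the saltation term).** *Under Assumption 1, $\mathbb E[Z_h]=B+O(\varepsilon)$. Differentiation with frozen gates has bias $-B+O(\varepsilon)$.*

*Proof.* Combine Theorem 2 with (3) and the last bound in (6). ∎

## 4 FINITE-$h$ THEORY

**Corollary 2 (Mean-squared error).** *Under Assumption 1, the mean $\widehat\nabla_{h,N}$ of $N$ independent pathwise gradients satisfies*
$$\mathbb E\big|\widehat\nabla_{h,N}-\nabla F\big|^2\le C\big(h^2\log^2(1/h)+1/N\big).$$

This follows by adding the squared bias and the variance from Theorem 2. Refining the step makes each rollout longer, but the bound asks for no more rollouts than it would for a system without contact. The slower rates of Anonymous (2026) concern the gradient of the hard stepper at fixed $h$, which requires $\kappa\to\infty$ at that $h$.

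The next result shows the limits of Theorem 2. Consider a ball of unit mass above a floor, with gravity $\gamma$, restitution $\chi$ and horizon $T=3$:
$$q_{n+1}=q_n+hv_n,\qquad w=v_n-\gamma h,\qquad v_{n+1}=w+(1+\chi)\,\sigma(-\kappa q_{n+1})\,w_-.$$
Let $q_0=\theta+\xi$, with $\theta=0$ and $\xi$ uniform on $[1,2]$. In every case below the true gradient is zero.

**Proposition 1 (What fails outside the regime).** *In (a)–(c), let $\gamma=1$, $\chi=0$, $v_0=0$ and $\ell=q$. This system satisfies Assumption 1.*

*(a) Sharper gates. There are $c,\lambda_0>0$ such that $\mathbb E(\partial_\theta L_h)^2\ge c\,\kappa h$ whenever $h$ is small and $\kappa h\ge\lambda_0$.*

*(b) No noise. Fix $\kappa h=\lambda\ge\lambda_0$ and take $q_0=\theta$ instead. Then $\partial_\theta L_h\not\to0$ on a set of $\theta\in[1,2]$ of positive measure.*

*(c) Fixed sharpness. If $\kappa$ is fixed and $h\to0$, then $\mathbb E[\partial_\theta L_h]\to1$.*

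*(d) Restitution. Let $\gamma=0$, $\chi\in(0,1]$, $v_0=-1$ and $\ell=v$. For any choice of $\kappa(h)$, if $L_h$ converges in probability to the true value $\chi$, then $\mathbb E(\partial_\theta L_h)^2\ge c/h^2$ for small $h$.*

The proof is in Appendix D. By (b), Theorem 2 is an averaging effect. By (c), the classical order of limits, first $h\to0$ and then $\kappa\to\infty$, gives the wrong answer for an impulse gate.

## 5 EXAMPLES

*A thrown ball.* Take the sticking ball of Anonymous (2026) over a full flight, with release height $\theta+\xi$, horizontal speed $w_0$, and enough friction to stick strictly. Read out its final horizontal position. Then $L=w_0\sqrt{2(\theta+\xi)/\gamma}$ and $\nabla^\circ_\theta L=0$. Zhang et al. (2027) use this example to show that hard time-stepping returns zero at every step size. By Corollary 1, the gate term recovers the whole gradient in mean.

*Walking.* Model (C) covers a point-foot walker that lands on one foot and then takes any fixed number of regular no-slip steps under a smooth policy. Suppose that for each $k$ some noise coordinate acts only after impact $k-1$ and changes $\tau_k$ at a nonzero rate. Then $D_\xi\tau$ contains a nonsingular triangular block, so the field $V$ exists. The parameters may be policy weights, masses or geometry.

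## 6 LIMITATIONS

(L1) *Regular motions.* Every rollout in the noise support must be regular. This excludes grazing, simultaneous impacts, accumulating events, and impacts after which the new contact opens at once.

(L2) *Contact models.* With friction we treat single support without sliding. Without friction we need (1) and an exact solution of (5).

(L3) *Constants.* They depend on the horizon, the number of events, the margins in Definition 1, and $\lambda_\pm$. The bounds do not address chaotic growth over long horizons.

(L4) *Scope.* The noise is finite-dimensional and compactly supported. We do not show that the logarithm is necessary, and we do not determine the gradient when $\kappa\to\infty$ with $\kappa h\to0$. The paper contains no numerical experiments.

## 7 CONCLUSION

A sigmoid gate whose width is comparable to the distance traveled in one step gives a bounded gradient estimator whose mean converges to the rigid-body gradient along regular inelastic motions. The error of a single rollout can stay of order one. It is confined to the directions that move the impact times, and noise in those directions averages it away. Sliding transitions and frictional impacts with several feet on the ground are the next cases to settle.

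## A TECHNICAL PRELIMINARIES

**Conventions.** The constants $c,C>0$ and $\rho\in(0,1)$ may change between lines and do not depend on $h$. We take $h$ small after all constants have been chosen. Vector inequalities are componentwise. A prime denotes the next step, and $P_n$ is the impulse that produces $z_n$. Estimates are proved by induction on $n$ while the state lies in a fixed compact set, and they confirm that it stays there. We use the fact that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman & Plemmons, 1994, Ch. 6).

**Openness.** At a lift-off, put $A=A^+$ and $\beta=b_j+G_{jA}\mu^A$. Block elimination gives
$$\mu^A=\mu_A^{A^-}+G_A^{-1}G_{Aj}\,\mu_j^{A^-},\qquad\beta=-\big(G_{jj}-G_{jA}G_A^{-1}G_{Aj}\big)\,\mu_j^{A^-}.\tag{7}$$
So at the event $X_{A^+}=X_{A^-}$, $\beta=0$ and $D\beta\,X_{A^+}>0$. On the next arc $\ddot g_j=\beta$, so the gap opens with positive third derivative. A gap released by an impact opens with positive first derivative.

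All event times are simple zeros of a gap or a force. The implicit function theorem and the strict inequalities in Definition 1 now show that regularity is open and that event times and arcs are smooth in $\eta$. Every constant below is locally uniform in $\eta$, hence uniform on $\mathcal K$.

**Loaded and idle contacts.** A contact is *loaded* if $P_i>0$ in (F), or if it uses branch (C3) in (C). It is *remote* if $x_i\ge10\log(1/h)$. It is *idle* if it is remote or uses the branch $P_i=0$. In both models,
$$|P_i|\le Ce^{-x_i'},\qquad|\delta P_i|\le Ce^{-x_i'}\big(\kappa|\delta g_i'|+(1+\kappa|P|)|\delta z|\big),\tag{8}$$
the second bound holding when all $x'_k$ are bounded below.

In (C) this is immediate. In (F), the minimization after (5) gives $|v'|_M\le|\tilde v|_M$, and hence the first bound. Differentiating $M(v'-\tilde v)+\sum_{\rm loaded}J_i^\top J_iv'/R'_i=0$ gives $|\delta v'|\le C(1+\kappa|P|)|\delta z|$, and (5) then gives the second.

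Remote impulses are thus $O(h^{10})$, with derivative $O(h^9)|\delta z|$. From now on we absorb them in the $O(h^2)$ remainders and omit them from $P$.

**One step.** Put $y=\pi_A(z)$ and $Y_A=D\pi_A\,X$. Then $z=y+O(|u_A|)$, and $Y_A=X_A$ on $\{u_A=0\}$. Impulses at contacts in $A$ do not change $y$. Taylor's formula gives
$$\begin{aligned}g'&=g+hu_{\rm n}+O(h^2),\qquad\text{so}\quad x'=x+\lambda u_{\rm n}+O(h),\\u'&=u+hb+G'P+O(h^2),\\y'&=y+hY_A(z)+O(h^2+|P_{A^c}|).\end{aligned}\tag{9}$$
The $O(h^2)$ remainders have derivative $O(h^2)|\delta z|$. For vectors indexed by a set $E$ we use the norm $\|u\|^2=u^\top G_E^{-1}u$. It changes by a factor $1+O(h)$ per step.

The two lemmas below concern model (F).

**Lemma 1 (Tracking).** *Let $A\subset E$, with $G_E$ uniformly positive definite, $\mu=\mu^A(z)\ge0$, and $R_i\le\bar R$ on $A$. Let $d$ be the $\|\cdot\|$-distance from $u_E$ to*
$$\{\hat u:\ \hat u_A=-hR_A\mu,\ \ \hat u_{E\setminus A}\ge0\},$$
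*where $R_A=\operatorname{diag}(R_i)_{i\in A}$. Put $\beta=b_{E\setminus A}+G_{E\setminus A,A}\,\mu$ and $\varphi=h|\beta_-|+|P_{E^c}|+h^2$. Then, with constants depending on $\bar R$:*

*(i) $|P_E-h(\mu,0)|\le C(d+\varphi)$.*

*(ii) If all of $A$ is loaded and $R_i'\le\bar R$ for every loaded $i\in E$, then $d'\le\rho d+C\varphi$.*

*If $A=\emptyset$, then $d\asymp|(u_E)_-|$. If in addition $G'_{EE^c}P_{E^c}\ge0$, the term $|P_{E^c}|$ may be omitted from $\varphi$.*

*Proof.* Let $\hat u$ be the nearest point. Set
$$\bar P=h(\mu,0),\qquad\bar u=(-hR_A'\mu,\ \hat u_{E\setminus A}+h\beta_+).$$
Both $(u'_E,P_E)$ and $(\bar u,\bar P)$ satisfy the decreasing relation (5). Hence $(P_E-\bar P)\cdot(u_E'-\bar u)\le0$. By (9),
$$(u_E'-\bar u)-G_E'(P_E-\bar P)=u_E-\hat u+h\big((R_A'-R_A)\mu,\,-\beta_-\big)+O(h^2+|P_{E^c}|).$$
Also $R_A'-R_A=O(|u_A|+h)=O(d+h)$. Squaring and discarding the nonnegative cross term gives
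$$\|u_E'-\bar u\|^2+\|G_E'(P_E-\bar P)\|^2\le\big((1+Ch)d+C\varphi\big)^2.\tag{10}$$
This proves (i).

Next, $h|\mu'-\mu|\le Ch(h+|P|)\le C(hd+\varphi)$. Up to this error, $d'\le\|u_E'-\bar u\|$. Under the hypotheses of (ii) we have $u_A'+hR_A'\mu=-R_A'(P_A-\bar P_A)$, and $(u_i')_-=R_i'P_i$ on $E\setminus A$. So, up to the same error, $d'\le C|P_E-\bar P|$. Inserting both bounds in (10) gives (ii).

For the last claim, add the nonnegative vector $G'_{EE^c}P_{E^c}$ to $\bar u$. ∎

**Lemma 2 (Loading).** *Suppose $\mu^A(z_*)>0$, and $G_A$ has nonpositive off-diagonal entries near $z_*$. There is a neighborhood $\mathcal U$ of $z_*$ with the following property. Suppose that on consecutive steps $z_n\in\mathcal U$, $R_A\le\bar R$ and $G_{AA^c}P_{A^c}\le0$, and that initially $u_A\le C'h$. Then $u_A\le Ch$ throughout, and after at most $C$ steps all of $A$ is loaded and remains so. Here $C$ depends on $\bar R$ and $C'$.*

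*Proof.* This is a discrete form of Kato's inequality. Let $\varpi=G_A(z_*)^{-1}\mathbf 1>0$. Let $\nu=\mu^A(z_*)-2c\varpi$, with $c$ small enough that $\nu>0$. Choose $\mathcal U$ so that $b_A(z)+G_A(z')\nu\le-c\mathbf 1$ and $G_A(z')\varpi\ge0$ for $z,z'\in\mathcal U$. Define
$$W=\sum_{i\in A}\varpi_i\,(u_i+hR_i\nu_i)_+.$$
By (5), the indices contributing to $W'$ form the set $I=\{i\in A:P_i<h\nu_i\}$. While $W=O(h)$ we have $u_A\le Ch$, and hence $R_A'-R_A\le Ch$. Then (9) gives
$$W'\le W-\frac{ch}2\sum_{i\in I}\varpi_i+\sum_{k\in A}(P_k-h\nu_k)\sum_{i\in I}\varpi_iG'_{ik}.$$
For $k\in I$, the factor $P_k-h\nu_k$ is negative and the inner sum is at least $(G'_A\varpi)_k\ge0$. For $k\notin I$, that factor is nonnegative and the inner sum is nonpositive. So $W'\le(W-c'h)_+$.

Initially $W=O(h)$. It therefore reaches zero in boundedly many steps and stays there, which means $P_A\ge h\nu$. ∎

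## B THE STRUCTURE OF A ROLLOUT

**Proposition 2.** *For small $h$, the rollout splits into consecutive blocks: an arc block for each arc, and an event block within time $O(\varepsilon)$ of each event. All $x_i$ are bounded below, and the following hold.*

*(B1) In an arc block, $A$ is loaded and the other contacts are idle. Also $x_A\le C$, $|u_A|+|P|\le Ch$, and $z_n=z_A(nh)+O(\varepsilon)$.*

*(B2) An event block begins with a quiet part, in which the contacts outside $A^-\cup\{j\}$ are idle, $x_{A^-}\le C$, and $|u_{A^-}|+|P|\le Ch$. All of $A^-$ is loaded except at boundedly many of these steps. A lift-off block has no other part. At an impact, the sum of $e^{-x_j}$ over the quiet part is $O(h)$.*

*(B3) In the rest of an impact block, the contacts outside $A^+$ are idle, and in model (C) contact $j$ is loaded. There is a step $n_*$ such that*
$$|P_n|\le C(h+\rho^{|n-n_*|}).$$
*From step $n_*+C$ on, $A^+$ is loaded and $x_{A^+}\le C$. The block ends at $n_*+\lceil C_*\log(1/h)\rceil$. Here $C_*$ is any sufficiently large constant, and $\rho$ does not depend on it.*

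The proof is by induction over the blocks. Each arc block is entered with
$$z_n=z_A(nh)+O(\varepsilon),\qquad|x_A|\le C,\qquad u_A=O(h).$$
In addition, $u_A+hR_A\mu^A=O(h^2)$ on entry in (F), and the contact in $A$ is loaded on entry in (C). These conditions hold at $n=0$, where $A=\emptyset$.

### B.1 Arcs in model (F)

Apply Lemma 1 with $E=A$. As long as $d\le h$ and $\mu^A\ge0$, we have $u_A\le Ch$, with a constant that does not involve $\bar R$. By (9), $x_A$ then grows by at most $Ch$ per step. This fixes a bound $\bar R$ for the whole arc.

Lemma 1(i) gives $P_A=h\mu^A+O(h^2)$, which is positive as long as $\mu^A\ge C_0h$ for a large $C_0$. Part (ii) then propagates $d=O(h^2)$. Thus $u_A=O(h)$, and $x_A$ is also bounded below. By (9),
$$y'=y+hX_A(y)+O(h^2).$$
Gronwall's inequality gives $z_n=z_A(nh)+O(\varepsilon)$.

Any other contact is remote wherever its gap along the arc is bounded away from zero. A contact just released by an impact has $u_i\ge c$ near the start of the arc. The solution of the contact problem without it therefore solves the full problem, and by uniqueness it is idle. A contact just released by a lift-off is treated in B.2.

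Near the next event, end the block when $j$ is about to cease being remote (impact), or when $\mu_j^A<C_0h$ (lift-off). The gap or force has a simple zero, so this happens within $O(\varepsilon)$ of the event time.

### B.2 Lift-offs in model (F)

Use Lemma 1 with $E=A^-$ and $A=A^+$. At the first step $n_0$ of the block, $\mu_j^{A^-}=O(h)$. By (7), $d=O(h^2)$, $u_j=O(h^2)$ and $\beta=O(h)$ there.

Assume provisionally that $d\le h^{3/2}$ and $P_j\le h^{3/2}$. As in B.1, $R_A$ stays bounded and $u_A=O(h)$. Hence $y'=y+hX_A(y)+O(h^{3/2})$. Since $D\beta\,X_A>0$ at the event, for a short fixed time we have
$$\beta(z_n)\ge c(n-n_0)h-Ch.$$
In particular $\varphi=O(h^2)$.

During any fixed number $m_0$ of steps, $R_j$ changes by $o(1)$. During these steps Lemma 1 gives $d=O(h^2)$ and $P_E=h(\mu^A,0)+O(h^2)$, with constants independent of $m_0$. So $A$ is loaded, and
$$u_j'=u_j+h\beta+O(h^2)\ge\big(c(n-n_0)-C'\big)h^2.\tag{11}$$
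Choose $m_0>C'/c$.

For $n\ge n_0+m_0$, part (i) of the lemma still yields (11), which shows that $j$ is unloaded. Part (ii) therefore applies without a bound on $R_j$ and preserves the bound on $d$. This closes the induction. The first $m_0$ steps form the lift-off block, and $j$ is idle afterwards until it becomes remote.

### B.3 Impacts in model (F)

Put $\omega_n=e^{-x_j(z_n)}$. Let $n_*$ be the first step with $\omega_n>\omega_*$, where $\omega_*$ is a small constant chosen in Step 3. The block will have $O(\log(1/h))$ steps. So $(s,q)$ stays within $O(\varepsilon)$ of its impact value, (1) holds, and the contacts outside $A^-\cup\{j\}$ are remote.

For $n<n_*$, assume provisionally that $v_n$ is close to $v^-$. Then $-C\le u_j\le-c$, so
$$1+c\le\omega_{n+1}/\omega_n\le C,\qquad P_{n,j}\asymp\omega_n.$$
In particular, $n_*$ is reached in $O(\log(1/h))$ steps.

*Step 1: $\omega_n\le c_0h$.* Lemma 1 with $E=A=A^-$ gives $d=O(h^2+\omega_n)$ and $P_{A^-}=h\mu^{A^-}+O(h^2+\omega_n)$. For small $c_0$, all of $A^-$ stays loaded.

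*Step 2: release of $H$.* Let $n_1$ be the first step with $\omega_n>C_1h$. It comes boundedly many steps after Step 1. Iterating Lemma 1(i) with $A=\emptyset$ and $E=A^-$ shows that $|u_{A^-}|+|P|=O(h)$ on these steps. So $R_{A^-}$ changes by $o(1)$. The quiet part ends at $n_1$, and (B2) holds.

By (1), $G_{HA^+}P_{A^+}\ge0$. The last clause of Lemma 1, with $E=H$, gives $|(u_H)_-|+|P_H|\le Ch$ with $C$ independent of $C_1$. Since $G_{Hj}>0$, (9) gives $u_H\ge c\,\omega_{n_1}-Ch>0$ at step $n_1$, if $C_1$ is large.

At each later step before $n_*$, the velocity of $H$ before its own impulse is at least $u_H+c\omega'-Ch>0$. Uniqueness for the contact problem on $H$, with the other impulses fixed, gives $P_H=0$. Thus $u_H\ge c\,\omega_*$ at step $n_*-1$. After that it falls by at most $Ch$ per step, so $H$ is idle for the rest of the block.

*Step 3: approach.* After $n_1$, a contact $i\in A^+$ is either loaded, so that $u_i'<0$, or receives only nonpositive contributions from the other impulses. Hence
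$$u_i'\le(u_i+Ch)_+\qquad(i\in A^+).\tag{12}$$
So $x_K$ increases by only $o(1)$ over the block.

Lemma 1 with $A=\emptyset$ and $E=K$ gives $|(u_K)_-|+|P_n|\le C(h+\omega_n)$ for $n<n_*$. Summing, $v_n=v^-+O(\varepsilon+\omega_n)$, with a constant independent of $\omega_*$. A small $\omega_*$ therefore confirms the provisional assumption.

By block elimination and (1), at $z^-$ we have
$$\mu^K=\mu_K^{A^-}+G_K^{-1}G_{KH}\,\mu_H^{A^-}>0.$$
Also $G_{Kj}P_j\le0$. Decreasing $\omega_*$ if necessary, Lemma 2 applies to $K$ near $z^-$. It gives $u_K\le Ch$ at step $n_*-1$.

*Step 4: absorption.* For $n\ge n_*$, (12) gives $u_{A^+}\le C(n-n_*+1)h$. Hence $x_{A^+}\le C$, with a bound independent of $C_*$ for small $h$. Lemma 1 with $A=\emptyset$ and $E=A^+$ gives
$$|(u_{A^+})_-|+|P_n|\le C(h+\rho^{n-n_*}).$$
Together with Step 3, this proves the impulse bound in (B3). Summing the negative parts of $u$ in (9) bounds $x$ below.

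By (9), $\pi_{A^+}(z_n)=z^++O(\varepsilon)$ for $n\ge n_1$. So $z_n=z^++O(\varepsilon+\rho^{n-n_*})$ for $n\ge n_*$. After boundedly many steps Lemma 2 applies near $z^+$, and after boundedly many more all of $A^+$ is loaded. Lemma 1 with $E=A=A^+$ then gives $d\le C(h^2+\rho^{n-n_*})$. For large $C_*$, the entry conditions of the next arc hold.

### B.4 Model (C)

For a contact $i$, let $Q_n=-G_{ii}^{-1}w_i$ at the step producing $z_n$, and put $Q_n^+=(1-a_i)Q_n$. The contact is loaded if $\psi_i(Q_n)>0$. In that case $w_{i,\rm n}<0$ by (C1), $P_i=a_iQ_n$, and (9) gives
$$Q_{n+1}=Q_n^++h\mu^{\{i\}}(z_n)+O\big(h|Q_n^+|+h^2+|P_{n,\{i\}^c}|\big).\tag{13}$$
The function $\psi_i$ is Lipschitz, positively homogeneous and superadditive.

*Arcs.* Let $A=\{i\}$. While $i$ is loaded, $x_i$ grows by at most $Ch$ per step, so $a_i\ge c$. Then (13) preserves $Q_n=O(h)$ and gives
$$\psi_i(Q_{n+1})\ge h\psi_i(\mu^{\{i\}})-O(h^2)>0.$$
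So $i$ stays loaded. The lower bound on $x_i$, the comparison with the arc, and the end of the block are as in B.1. A contact just released is idle by (C1).

*Approach to an impact.* Define $\omega_n$, $n_1$ and $n_*$ as in B.3. While $v$ is close to $v^-$, the vector $Q$ of contact $j$ is close to $P^*$. So $j$ is loaded, $|P_j|\asymp\omega_n$, and $\omega_n$ grows geometrically.

If $H=\{i\}$, then $(G_{ij}P_j)_{\rm n}\ge c\omega_n$. By (13), $i$ stays loaded while $\omega_n\le c_0h$. In the boundedly many further steps up to $n_1$, the bound $|\mathcal P_i(w)|\le C|w|$ gives $|u_i|+|P|=O(h)$, so $x_i$ changes by $o(1)$. By (C1) and (C2),
$$u'_{i,\rm n}\ge-(1-a_i')(w_{i,\rm n})_-+c\omega'-O(h^2).$$
Hence $(u_{i,\rm n})_-\le Ch$ with $C$ independent of $C_1$. For large $C_1$ we get $u_{i,\rm n}\ge c\,\omega_{n_1}/2$ at step $n_1$. From then on $w_{i,\rm n}>0$ and $P_i=0$. As in B.3, $u_{i,\rm n}$ reaches a positive constant before $n_*$, and $v_n=v^-+O(\varepsilon+\omega_n)$. This confirms the closeness to $v^-$.

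*Absorption.* Let $Q_n$ now refer to $j$, and put $\mu^+=\mu^{\{j\}}(z^+)$. As long as $j$ is loaded and $H$ is idle, (9) gives $z_n=z^++O(\varepsilon+|Q_n^+|)$. So (13) becomes
$$Q_{n+1}=Q_n^++h\mu^++O(h|Q_n^+|+h\varepsilon).\tag{14}$$
At step $n_*$ we have $\psi_j(Q_{n_*})\ge c_1|Q_{n_*}|$ for a constant $0<c_1<\psi_j(\mu^+)/(2|\mu^+|)$. By superadditivity, (14) propagates
$$\psi_j(Q_n)>\big(c_1-C(n-n_*)h\big)|Q_n|\qquad(n>n_*).$$
So $j$ stays loaded. It follows that $x_j\le C$, that $|Q_n|\le C(h+\rho^{n-n_*})$, and that $x_j$ is bounded below.

By (14), $Q_n$ is a nonnegative multiple of $Q_{n_*}$ up to $O(\varepsilon)$. For $i\in H$, therefore, $u_{i,\rm n}$ falls by at most $O(\varepsilon)$ per step, and $i$ stays idle throughout the block. This proves (B3) and the next entry conditions, and completes the proof of Proposition 2. ∎

## C PROOF OF THEOREM 1

The bound $|L_h-L|\le C\varepsilon$ follows from (B1). For the gradient, fix $\zeta$ and put
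$$\Gamma=|D\tau\,\zeta|+\varepsilon|\zeta|\le C|\zeta|.$$
We show by induction that at both ends of every arc block,
$$|\delta z_n-\delta z_A(nh)|\le C\Gamma.\tag{15}$$
This holds at $n=0$, and at $n=T/h$ it gives the second bound in (6).

The quantities $g_A$ and $u_A$ vanish along $z_A(t;\eta)$ for all nearby $\eta$. So (15) and (B1) imply
$$|\delta z_n|\le C|\zeta|,\qquad|\delta g_A|+|\delta u_A|\le C\Gamma.$$
Before an impact, differentiating $g_j(z_{A^-}(\tau_k;\eta))=0$ gives $Dg_j\,\delta z_{A^-}=-u_{j,\rm n}\nabla\tau_k\cdot\zeta$. Hence (15) also gives $|\delta g_j|\le C\Gamma$ at the start of an impact block.

*Step 1: the linearized step.* Let $y=\pi_A(z)$. Since $z$ is a smooth function of $(y,u_A)$ that is affine in $u_A$,
$$\delta z=\delta y+O(|\delta u_A|+|u_A||\delta y|).$$
Differentiating the expansions behind (9) gives
$$\begin{aligned}\delta g'&=\delta g+h\,\delta u_{\rm n}+O(h^2|\delta z|),\\\delta y'&=\delta y+hDY_A(z)\,\delta z+O\big((h^2+|P_{A^c}|)|\delta z|+|\delta P_{A^c}|\big).\end{aligned}\tag{16}$$
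We claim that
$$\|\delta u_A'\|\le\rho_n\|\delta u_A\|+Ch|\delta y|+C(h+|P|)\big(\kappa|\delta g_A'|+|\delta y'|\big)+C|\delta P_{A^c}|,\tag{17}$$
where one may take

- $\rho_n=\rho<1$ if $A$ is loaded and $x_A\le C$;
- $\rho_n=1+Ch$ at every step in (F), and at every step in (C) where $A$ is loaded;
- $\rho_n=C$ in (C) whenever $u_A=O(h)$.

In (F), a loaded contact has $\delta P_i=-\delta u_i'/R'_i-P_i\,\delta\log R'_i$. Let $\mathcal W$ be diagonal, with entries $1/R'_i$ at loaded contacts and $0$ elsewhere. Then $(I+G'_A\mathcal W)\,\delta u_A'-\delta u_A$ is bounded by $Ch\|\delta u_A\|$ plus the last three terms of (17). For any vector $r$,
$$\|(I+G'_A\mathcal W)r\|^2\ge\|r\|^2+2r^\top\mathcal Wr.$$
This proves the first two cases in (F).

In (C), a loaded contact has $u_i'=(1-a_i)w_i+G_{iA^c}P_{A^c}$, and $|\delta a_i||w_i|\le C\kappa|P||\delta g_i'|$. This proves the same two cases. The third follows from the derivative bounds on $\mathcal P_i$.

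*Step 2: amplification is controlled by the total impulse.* Consider an arc block, or part (B3) of an impact block with $A=A^+$. All contacts outside $A$ are idle. Put
$$\alpha_n=|\delta g_A|+h|\delta y|,\qquad\Omega_n=h\|\delta u_A\|,\qquad p_n=h+|P_n|.$$
Since $\kappa h\le\lambda_+$, (16) and (17) become
$$\alpha_{n+1}\le(1+Ch)\alpha_n+C\Omega_n,\qquad\Omega_{n+1}\le\rho_n\Omega_n+Cp_{n+1}(\alpha_n+\alpha_{n+1}).\tag{18}$$
An amount added to $\Omega$ at step $k$ contributes at most $Cw_k$ times that amount to $\sum_n\Omega_n$. Here $w_k=1$ in an arc block, and $w_k=1+(n_*-k)_+$ in an impact block. Proposition 2 gives $\sum_kw_kp_k\le C$ in both cases.

Let $n_0$ be the first step, and let $\bar\alpha_n$ be the running maximum of $\alpha$. Then
$$\sum_{k\le n}\Omega_k\le Cw_{n_0}\Omega_{n_0}+C\sum_{k\le n}w_kp_k\bar\alpha_k,\qquad\bar\alpha_{n+1}\le\alpha_{n_0}+C\sum_{k\le n}(h\bar\alpha_k+\Omega_k).$$
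The discrete Gronwall inequality yields
$$\max_n\alpha_n+\sum_n\Omega_n\le C\big(\alpha_{n_0}+\log(1/h)\,\Omega_{n_0}\big).\tag{19}$$
If $|\delta g_A|\le C\Gamma$ and $|\delta z|\le C|\zeta|$ at step $n_0$, the right side is at most $C\Gamma$.

*Step 3: arcs.* By (18) and (19), $\Omega_n\le\rho^{n-n_0}\Omega_{n_0}+Ch\Gamma$. So $|\delta u_A|\le C\Gamma$ throughout the block. Then (16) and (B1) give
$$\delta y'=\delta y+hDY_A(z_A(nh))\,\delta y+O(h\Gamma+h\varepsilon|\delta y|).$$
Every arc of the family solves $\dot z=Y_A(z)$, so $\delta\dot z_A=DY_A\,\delta z_A$. Gronwall's inequality carries (15) to the end of the block.

*Step 4: quiet parts.* Take $A=A^-$. Assume provisionally that $|\delta z|\le C_2|\zeta|$, and put $\Gamma'=\Gamma+C_2\varepsilon|\zeta|$. The constants in this paragraph do not depend on $C_2$. There are $O(\log(1/h))$ steps, so (16) gives $|\delta g_{A\cup\{j\}}|\le C\Gamma'$. At an impact, (8) and (B2) give
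$$\sum_n|\delta P_{n,j}|\le C\sum_n\omega_n\big(\kappa\Gamma'+C_2|\zeta|\big)\le C\Gamma'.$$
In (17) we have $\rho_n=\rho$ except at boundedly many steps, so $|\delta u_A|\le C\Gamma'$. By (16), $\delta y$ changes by at most $C\Gamma'$. Hence $\delta z$ changes by at most $C\Gamma'$.

For large $C_2$ and small $h$, this confirms the provisional bound. So $\delta z$ changes by $O(\Gamma)$ over a quiet part. At a lift-off the exact sensitivity is continuous, and (15) passes to the next arc.

*Step 5: the rest of an impact.* Take $A=A^+$. At the end of the quiet part, $z=z^-+O(\varepsilon)$. By Step 4, $|\delta g_A|\le C\Gamma$ and $|\delta z|\le C|\zeta|$ there, and
$$\delta y=D\pi_{A^+}(z^-)\,\delta z_{A^-}(\tau_k)+O(\Gamma).$$
By (16), $|\delta y'-\delta y|\le C(h|\delta y|+\Omega)$. So (19) shows that $\delta y$ changes by only $O(\Gamma)$ over the block. This holds even though $\delta u_A$ may be of order $\Gamma/h$ near $n_*$.

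For $n\ge n_*$, (18), (19) and (B3) give
$$\Omega_n\le C\Gamma\big(h+(n-n_*+1)\rho^{n-n_*}\big).$$
For large $C_*$ this is at most $Ch\Gamma$ at the end of the block. There $|\delta u_A|\le C\Gamma$ and $u_A=O(h)$, so
$$\delta z=D\pi_{A^+}\,\delta z_{A^-}(\tau_k)+O(\Gamma).$$
The last term of (2) is also $O(\Gamma)$. This proves (15) on the next arc and completes the induction.

*Step 6: frozen gates.* With the $a_i$ held fixed, the terms $\kappa|\delta g'|$ disappear from (8) and (17). Let $\delta z^\circ$ be the solution of the frozen-time equations.

The field $X_A$ conserves $u_A$, and $\pi_A$ maps into $\{u_A=0\}$. So $Du_A\,\delta z^\circ=0$ on each arc. Since $X_A=Y_A$ on $\{u_A=0\}$, it follows that $\delta\dot z^\circ=DY_A\,\delta z^\circ$.

Steps 2–5 now apply with $\alpha=h|\delta y|$ and $\Gamma=\varepsilon|\zeta|$, and with $\delta z^\circ$ in place of $\delta z_A$. No bound on $\delta g$ is needed, and the last term of (2) is absent by definition. This gives the third bound in (6). ∎

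## D PROOF OF PROPOSITION 1

In (a)–(c), $-3\le v_n\le0$ and $v_n=-nh+\sum_{k\le n}P_k$. We regard $L_h$ as a function of $q_0$.

*(a)* Write $\lambda=\kappa h$, and let $o(1)$ refer to $\lambda\to\infty$, uniformly for small $h$. The free-flight positions are $\bar q_k=q_0-h^2k(k-1)/2$, and $q_k\ge\bar q_k$. There are at least $c/h$ indices $n$ with $h^2n(n-1)/2\in[1.1,1.9]$. For each, choose $q_0^\pm$ so that $\kappa\bar q_n=\pm1$, and put $U=nh\in[1,3]$.

For $k<n$ we have $\bar q_k-\bar q_n\ge h(n-k)/2$, so $P_k\le Ce^{-\lambda(n-k)/2}$. Hence $\kappa q_n=\pm1+o(1)$, and
$$v_n=-U\sigma(\pm1)+o(1),\qquad q_{n+1}=-h\big(U\sigma(\pm1)+o(1)\big).$$
For $k\ge n$ we then have $q_{k+1}\le-ch$, so $|v_{k+1}|\le e^{-c\lambda}(|v_k|+h)$. Thus $\sum_{k>n}|v_k|=o(1)$, and
$$L_h(q_0^\pm)=-h\big(U\sigma(\pm1)+o(1)\big).$$
For large $\lambda$, the return changes by at least $ch$ across each of $c/h$ disjoint intervals of length $2/\kappa$. By Cauchy–Schwarz, each interval contributes at least $ch^2\kappa$ to $\int(L_h')^2$. Summing proves (a).

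*(b)* By Theorem 1, $L_h'$ is bounded on $[1,2]$. If it tended to zero almost everywhere, dominated convergence would contradict (a).

*(c)* We have $q_1=q_0$, and $P_n=e^{-\kappa q_n}|v_n|$ by (5). If $\kappa h\le1/3$, then
$$e^{-\kappa q_{n+1}}-e^{-\kappa q_n}=e^{-\kappa q_n}\big(e^{\kappa h|v_n|}-1\big)\le2\kappa hP_n.$$
Since $\sum_nP_n\le3$, it follows that $e^{-\kappa q_0}\le e^{-\kappa L_h}\le e^{-\kappa q_0}+6\kappa h$. For fixed $\kappa$ this gives $L_h\to q_0$. Hence $\mathbb E[L_h']=L_h(2)-L_h(1)\to1$.

*(d)* Let $\mathcal O=\{q_0\in[1,2]:L_h>\chi/2\}$, and write $a_k=\sigma(-\kappa q_k)$. On $\mathcal O$ there is a unique step $n\ge2$ with $v_{n-1}<0<v_n=L_h$. By continuity, $n$ is constant on each component of $\mathcal O$.

Put $q_*=\kappa^{-1}\log\chi$, the height at which $(1+\chi)\sigma(-\kappa q)=1$. Then $q_n<q_*<q_{n-1}$, and
$$v_n=|v_{n-1}|\big((1+\chi)a_n-1\big)\le\min\big(\chi|v_{n-1}|,\ \kappa h/2\big).$$
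The second bound uses $(1+\chi)a_{n-1}<1$ and $\sigma'\le1/4$. So on $\mathcal O$ we have $\kappa h>\chi$, and $|v_k|>1/2$ for $k<n$. In particular $q_n=O(h)$.

It follows that $a_{n-1-k}\le\chi^{-1}e^{-\chi k/2}$, and hence $1-|v_{n-1-k}|\le Ce^{-\chi k/2}$. Summing the position updates gives $|q_0-nh|\le Ch$. Each component of $\mathcal O$ therefore has length at most $Ch$, and has an endpoint where $L_h=\chi/2$. Poincaré's inequality on the components gives
$$\int_1^2(L_h-\chi/2)_+^2\le Ch^2\int_1^2(L_h')^2.$$
Since $|L_h|\le1$ and $L_h\to\chi$ in probability, the left side tends to $\chi^2/4$. This proves (d). ∎
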